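\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scap}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Span}{Span}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Reaching the parametric label rate with kernel Laplacians\\ in semi-supervised learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression from $n$ inputs, $n_\ell$ of them labelled, when the target is spanned by the first $r$ eigenfunctions of the diffusion operator of the inputs. If the eigenfunctions lie in a reproducing kernel Hilbert space, Cabannes, Pillaud-Vivien, Bach and Rudi bound the excess risk by a multiple of $n_\ell^{-1/2}+n^{-1/2}$. Under fewer assumptions, we obtain $r/n_\ell+n^{-1/(1+\gamma)}$. Here $\gamma$ is the growth exponent of an effective dimension that couples the kernel with the diffusion, and one can take $\gamma\le d/(d+2)$ in dimension $d$. The estimator works with low-rank matrices and adapts to $r$ and $\gamma$. Its analysis uses no regularity of the density or of its support. We prove matching lower bounds for every $\gamma\in(0,1)$, and show that $1/n_\ell+n^{-1/2}$ is the exact minimax rate when constants may not depend on the dimension.
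\end{abstract}

Unlabelled data are useful when the geometry of the inputs restricts the function to learn. A standard way to express this is to ask that the function be a combination of the slowest modes of a diffusion driven by the input distribution. Cabannes, Pillaud-Vivien, Bach and Rudi \cite{CPBR} showed that kernel methods can exploit this prior with exponents that do not degrade with the dimension. However, their rate in the number of labels is $n_\ell^{-1/2}$. As they observe, kernel ridge regression reaches this rate without any unlabelled point. If the modes were known, the rate would be $1/n_\ell$. This paper shows that the latter rate can be reached, and determines how many unlabelled points it takes.

\paragraph{Paper organization.}
Section~\ref{sec:lap} gives the setting and the bound of \cite{CPBR}. Section~\ref{sec:filter} motivates a new estimator, which Section~\ref{sec:imp} defines. Section~\ref{sec:stat} states the upper and lower bounds. All proofs are in the appendices.

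\paragraph{Contributions.}
(\emph{i}) We prove an oracle inequality in which labels and unlabelled points contribute separate terms. The label term is $r/n_\ell$. The other term is governed by a trace in which each direction of the kernel is discounted by its Dirichlet energy.
(\emph{ii}) We show that both terms are minimax optimal, uniformly in the dimension and for Sobolev kernels in fixed dimension.
(\emph{iii}) We remove the eigenvalue decay assumption that \cite{CPBR} needs for its low-rank approximation. For the rate $1/n_\ell+n^{-1/2}$, our matrices have size of order $\sqrt n\log n$, as in the best case of their theorem.

\paragraph{Related work.}
Regression on estimated eigenfunctions was proposed in \cite{BN} for graph Laplacians and analysed in \cite{Ji} for kernel integral operators. Since \cite{CPBR}, progress has mostly concerned the unsupervised problem. Pillaud-Vivien and Bach \cite{PB} estimate the inverse diffusion operator on its leading eigenspace at the unsquared rate $n^{-1/4}$. This corresponds to our case $\gamma=1$. Cabannes and Bach \cite{CB} obtain faster rates when the eigenfunctions are polynomials. Kostic et al.\ \cite{Kostic} learn the resolvent by ridge regression in the energy norm, and bound $L^2$ errors by energy errors. For smooth positive densities on closed manifolds, minimax rates for eigenfunctions are known in $H^1$ \cite{GLV} and in $L^2$ \cite{CD}.

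The work of Chaubet and Divol \cite{CD} is the closest to our fixed-dimension results. For a density of H\"older--Zygmund regularity $s\ge2$, bounded below on a known manifold of dimension $d\ge 3$, their plug-in estimator attains the unsquared rate $n^{-(s+1)/(2s+d)}$. We recover this exponent for the Sobolev kernel of order $s+1>d/2+1$. Our bound also covers arbitrary $C^2$ kernels, unknown supports, and rough or vanishing densities, for which elliptic regularity is not available. We credit the tools that we borrow where they appear.

\section{Laplacian regularization}\label{sec:lap}

Let $\rho$ be a distribution on $\R^d\times[-M,M]$ whose marginal $\rho_X$ has compact support. Write $L^2=L^2(\rho_X)$ and $g_\rho(x)=\E[Y\mid X=x]$. Out of $n$ independent pairs $(X_i,Y_i)\sim\rho$, we observe all the inputs and the first $n_\ell\ge1$ labels. The risk of an estimator is $\E\|\hat g-g_\rho\|_{L^2}^2$.

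\subsection{Diffusion operator}
Let $H^1_\rho$ be the completion of $C^1(\R^d)$ for the squared norm $\E[f(X)^2+\|\nabla f(X)\|^2]$. As in \cite{CPBR}, we assume throughout that the Dirichlet energy $\E\|\nabla f(X)\|^2$ defines a self-adjoint operator $\cL$ with compact resolvent. In other words, $H^1_\rho$ embeds compactly in $L^2$. Put $T=(I+\cL)^{-1}$. It has an orthonormal eigenbasis $(e_i)_{i\ge1}$ with eigenvalues $1=t_1\ge t_2\ge\dots>0$, where $e_1=1$, and
\begin{equation}\label{eq:weak}
\scap{f}{e_i}_{L^2}=t_i\scap{f}{e_i}_{H^1_\rho}\qquad\text{for all } f\in H^1_\rho .
\end{equation}
We write $E_r=\Span\{e_i\}_{i\le r}$, $\Pi_r$ for the projection on $E_r$, and $\delta_r=t_r-t_{r+1}$.

\subsection{Kernel operators}
Let $k$ be a $C^2$ kernel with reproducing kernel Hilbert space $\cH$. Then $x\mapsto k_x\in\cH$ is $C^1$ and $\partial_jf(x)=\scap{f}{\partial_jk_x}$ \cite{Zhou}. We set $\partial_0k_x=k_x$ and rescale $k$ so that
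\begin{equation}\label{eq:norm}
\textstyle\sum_{j=0}^d\|\partial_jk_x\|^2\le1\qquad\text{on the support of }\rho_X .
\end{equation}
With $S:\cH\to L^2$ the embedding, define
\[
K=SS^\star,\qquad \Sigma=S^\star S=\E[k_X\otimes k_X],\qquad C=\textstyle\sum_{j=0}^d\E[\partial_jk_X\otimes\partial_jk_X].
\]
Thus $\scap{f}{Cf}=\|Sf\|^2_{H^1_\rho}$, $\Sigma\preceq C$ and $\Tr C\le1$. For an operator $B$, we write $B_\mu=B+\mu I$.

\subsection{Limits of the Tikhonov bound}
The estimator of \cite{CPBR} uses the penalty $\lambda\|\cL^{1/2}g\|^2+\lambda\mu\|g\|_\cH^2$ and $p$ Nystr\"om centres. Suppose that Assumptions~\ref{ass:source} and~\ref{ass:approx} below hold, the latter for all eigenfunctions, and that $C-\Sigma\preceq c\Sigma^a$. Their Theorem~1 then bounds the risk by a multiple of
\begin{equation}\label{eq:old}
\lambda^2+\lambda\mu+\frac{\sigma_\ell^2n_\ell^{-1}+n_\ell^{-2}+n^{-1}}{\lambda\mu}+\frac{\log p}{p}+\lambda\Big(\frac{\log p}{p}\Big)^a ,
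\end{equation}
where their proof takes $\sigma_\ell^2=M^2\Tr\Sigma$. For every tuning, \eqref{eq:old} is at least $\sigma_\ell n_\ell^{-1/2}+n_\ell^{-1}+n^{-1/2}$.

\section{Spectral filtering with a smoothed resolvent}\label{sec:filter}

This section is motivation only. We want to learn $E_r$ from the inputs, and keep the labels for a regression in dimension $r$. In $\cH$, the resolvent $T$ is represented by $W=C_\mu^{-1}\Sigma$, up to a squared bias of order $\mu$.

\paragraph{Smoothing.}
To first order, the error of an empirical version of $Wu$ has covariance at most of order $C_\mu^{-1}/n$. Seen in $L^2$, this is at most $T/n$. Sampling noise is therefore already damped by the diffusion, unlike label noise. If we then apply the ridge smoother $F=\Sigma_\mu^{-1}\Sigma$, the squared bias remains of order $\mu$ and the variance becomes $\cN(\mu)/n$, where
\begin{equation}\label{eq:N}
\cN(\mu)=\Tr\big[(I+\cL)^{-1}K(K+\mu I)^{-1}\big].
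\end{equation}
This \emph{diffused effective dimension} is at most the usual one, $\Tr(KK_\mu^{-1})$ \cite{CdV}, hence at most $1/\mu$. Smoothing an undersmoothed first stage is a familiar device in semiparametric statistics \cite{Kennedy}.

\paragraph{Refinement.}
The plug-in $\hat C_\mu^{-1}\hat\Sigma$ also has a second-order error, because its two factors use the same points. Misspecified least squares has the same defect \cite{CKR}. We avoid it by solving $C_\mu W=\Sigma$ iteratively, with a fixed preconditioner and a fresh batch at each step. The batches grow geometrically, as in \cite{Frostig}. We control the covariance of the iterates in the L\"owner order, as is done for stochastic gradient descent \cite{BM}.

\section{Implementation}\label{sec:imp}

Let $n\ge256$, $q=\lfloor n_\ell/4\rfloor$ and $J=\lceil\log n\rceil$. We reserve the first $2q$ labelled pairs. From the other inputs, of which there are at least $n/2$, we form disjoint batches $I_0,\dots,I_J$ of sizes
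\begin{equation}\label{eq:batch}
n_0=\Big\lfloor \frac n4\Big\rfloor,\qquad n_j=\Big\lfloor\frac n{16}\big(J^{-1}+2^{j-J}\big)\Big\rfloor\ \ge\ \frac n{32}\max\big(J^{-1},2^{j-J}\big)\quad(1\le j\le J).
\end{equation}
Let $\hat\Sigma_j$ and $\hat C_j$ be the empirical versions of $\Sigma$ and $C$ on $I_j$.

\paragraph{Algorithm 1.}
The inputs are $k$, $M$ and a probability $\varpi$ on a finite grid of values $\mu\in(0,1]$. Steps 1 to 4 are run for each $\mu$ in the grid.
\begin{enumerate}
\item \emph{Subsample.} Take the first $p=\min(n_0,\lceil32\mu^{-1}\log n\rceil)$ points $X_i$ of $I_0$. For each, draw $j_i\in\{0,\dots,d\}$ with probability proportional to $\|\partial_jk_{X_i}\|^2$. Let $V=\Span\{\partial_{j_i}k_{X_i}\}$, and compress all operators to $V$.
\item \emph{Refine.} Set $W_0=0$ and, for $j=1,\dots,J$,
\[
W_j=W_{j-1}+(\hat C_0+\mu I)^{-1}\big(\hat\Sigma_j-(\hat C_j+\mu I)W_{j-1}\big).
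\]
\item \emph{Smooth and cut.} Set $\hat F=(\hat\Sigma_0+\mu I)^{-1}\hat\Sigma_0$ and $\hat A=\hat FW_J$. For $r\ge 1$, suppose that some vertical line avoids the spectrum of $\hat A$ and has exactly $r$ eigenvalues on its right, counted with multiplicity. Then let $\hat E_{r,\mu}$ be the real invariant subspace of these eigenvalues. Otherwise let $\hat E_{r,\mu}=\{0\}$.
\item \emph{Regress.} Let $\hat g_{r,\mu}$ be the minimum-norm least-squares fit in $\hat E_{r,\mu}$ of the first $q$ pairs, clipped to $[-M,M]$.
\item \emph{Aggregate.} Return $\hat g=\frac1{q+1}\sum_{s=0}^q\sum_{r,\mu}w_s(r,\mu)\hat g_{r,\mu}$, where the probabilities $w_s$ are
\[
w_s(r,\mu)\propto2^{-r}\varpi(\mu)\exp\Big(-\frac1{8M^2}\sum_{i=q+1}^{q+s}(\hat g_{r,\mu}(X_i)-Y_i)^2\Big).
\]
\end{enumerate}

An orthonormal basis of $V$ comes from a $p\times p$ Gram matrix of kernel derivatives. One ordered Schur decomposition gives all the $\hat E_{r,\mu}$, and $\hat g_{r,\mu}=0$ for $r>p$. Each value of $\mu$ costs $O(npd)$ evaluations of kernel derivatives and $O(np^2d+p^3\log n)$ operations. Subsampled derivative features appear in \cite{Sutherland}, and our analysis of Step~1 follows \cite{Rudi}. Step~5 is the progressive mixture rule \cite{Catoni}.

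\section{Statistical analysis}\label{sec:stat}

We address two questions.
\begin{enumerate}
\item How small can the risk be, given $n_\ell$ and $n$?
\item How many unlabelled points are needed for a risk of order $1/n_\ell$?
\end{enumerate}
Our rates are stated under the first two assumptions of \cite{CPBR}, the second in a weaker form.

\begin{assumption}[Source condition]\label{ass:source}
$g_\rho\in E_r$ for some $r$. Since $t_i\to0$, we may and do take $r$ with $\delta_r>0$.
\end{assumption}
\begin{assumption}[Approximation condition]\label{ass:approx}
For $i\le r$, $e_i=S\theta_i$ with $\theta_i\in\cH$. We put $R^2=\sum_{i\le r}\|\theta_i\|^2$.
\end{assumption}

The main bound needs neither of them. It measures approximation by
\[
R_{r,\mu}^2=\sum_{i\le r}\min_{\theta\in\cH}\big\{\mu^{-1}\|S\theta-e_i\|^2_{H^1_\rho}+\|\theta\|^2\big\},
\]
which is at most $R^2$ under Assumption~\ref{ass:approx}.

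\begin{theorem}[Oracle inequality]\label{thm:main}
There is a universal constant $c$ with the following property. For every $r$ with $\delta_r>0$ and every grid point $\mu\ge c\log^2(n)/(\delta_r^2n)$, Algorithm~1 satisfies
\[
\E\|\hat g-g_\rho\|^2_{L^2}\le2\|g_\rho-\Pi_rg_\rho\|^2_{L^2}+64M^2\,\frac{r+\log(1/\varpi(\mu))}{n_\ell}+\frac{cM^2R_{r,\mu}^2}{\delta_r^2}\Big(\mu+\frac{\cN(\mu)}n\Big).
\]
\end{theorem}

\begin{corollary}[Convergence rates]\label{cor}
Let Assumptions~\ref{ass:source} and~\ref{ass:approx} hold, and let $\cN(\mu)\le Q\mu^{-\gamma}$ on $(0,1]$ for some $\gamma\in(0,1]$. With the single value $\mu=n^{-1/(1+\gamma)}$,
\[
\E\|\hat g-g_\rho\|^2_{L^2}\le M^2\Big(\frac{64\,r}{n_\ell}+c'n^{-1/(1+\gamma)}\Big),
\]
where $c'$ depends only on $R,\delta_r,Q,\gamma$. With the grid $\mu_s=2^s/n_\ell$, $0\le s\le\log_2n_\ell$, and $\varpi(\mu_s)\propto2^{-s}$, the same bound holds with $64r+c'$ in place of $64r$. This second estimator uses no knowledge of $r,R,\delta_r,Q$ or $\gamma$.
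\end{corollary}

The condition on $\cN$ is not a restriction, since it always holds with $Q=\gamma=1$. Lemma~\ref{lem:cap} gives the following values, for $0\le\beta<1<b$. Here $\lambda_j(K)$ is the $j$-th largest eigenvalue of $K$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcl}
\hline
Additional condition & $\gamma$ & Risk\\
\hline
none (constants free of $d$) & $1$ & $r/n_\ell+n^{-1/2}$\\
none & $d/(d+2)$ & $r/n_\ell+n^{-1/2-1/(2d+2)}$\\
$t_j=O(j^{-\beta})$ & $(1-\beta)/(1+\beta)$ & $r/n_\ell+n^{-(1+\beta)/2}$\\
$t_j=O(j^{-\beta})$, $\lambda_j(K)=O(j^{-b})$ & $(1-\beta)/b$ & $r/n_\ell+n^{-b/(b+1-\beta)}$\\
\hline
\end{tabular}
\end{center}
By the second row, both exponents of \cite{CPBR} improve under their own assumptions. Under Weyl's law $\beta=2/d$ with $d\ge3$, the term in $n$ is $n^{-1/2-1/d}$ for every $C^2$ kernel. For the Sobolev kernel of order $m$ it is $n^{-2m/(2m+d-2)}$. This is smaller than the rate $n^{-2m/(2m+d)}$ of Sobolev regression with all $n$ points labelled.

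\begin{theorem}[Lower bounds]\label{thm:low}
The distributions below have $M=1$ and satisfy Assumptions~\ref{ass:source} and~\ref{ass:approx}, with all their eigenfunctions in $\cH$.
\begin{enumerate}
\item[(i)] There are universal constants $R_0,c_0>0$ with the following property. For all $n\ge n_\ell\ge1$, there are a dimension, a kernel satisfying \eqref{eq:norm}, and a family of distributions with $r=2$, $R\le R_0$ and $\delta_2=7/36$, on which every estimator has worst-case risk at least
\[
c_0\big(n_\ell^{-1}+n^{-1/2}\big).
\]
\item[(ii)] Let $d\ge3$, $m>d/2+1$, and let $k$ be the Mat\'ern kernel with $\cH=H^m(\R^d)$. Let $r\ge2$ be such that $\delta_r>0$ for the uniform law on $\mathcal B=[0,\pi]\times[0,1]^{d-1}$. There is a class of distributions with inputs in $\mathcal B$ that satisfies the hypotheses of Corollary~\ref{cor} with $\gamma=(d-2)/(2m)$, and with $R$, $\delta_r^{-1}$ and $Q$ uniformly bounded. On this class, for $n\ge n_\ell\ge2^dr^2$, every estimator has worst-case risk at least
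\[
\frac r{128\,n_\ell}+c_1n^{-2m/(2m+d-2)},
\]
where $c_1>0$ does not depend on $n$ or $n_\ell$.
\end{enumerate}
\end{theorem}

Every $\gamma\in(0,1)$ occurs in (ii) when $d$ is large enough, and (i) covers $\gamma=1$. So the rates of Corollary~\ref{cor} are optimal, without logarithmic loss. This also answers the second question: on these classes, a risk of order $1/n_\ell$ is attainable exactly when $n$ is at least of order $n_\ell^{1+\gamma}$. A supervised method corresponds to $n=n_\ell$, so it cannot beat $n_\ell^{-1/(1+\gamma)}$. Unlabelled data thus bring a polynomial gain.

\section{Conclusion}

Under the low-frequency prior of \cite{CPBR}, labels are needed only to fit $r$ coefficients, and the cost of learning the eigenspace is governed by \eqref{eq:N}. Some points remain open. Our bounds concern Algorithm~1, not the Tikhonov filter. Their constants are not optimized and involve the gap $\delta_r$, which \eqref{eq:old} does not. Our lower bounds are worst-case over capacity classes. In particular, for a fixed $d$ and arbitrary marginals, we do not know whether the exponent $1/2+1/(2d+2)$ is the best possible.

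\begin{thebibliography}{99}\small
\bibitem{BM} F.~Bach and E.~Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS, 2013.
\bibitem{BN} M.~Belkin and P.~Niyogi. Semi-supervised learning on Riemannian manifolds. \emph{Machine Learning}, 2004.
\bibitem{CB} V.~Cabannes and F.~Bach. The Galerkin method beats graph-based approaches for spectral algorithms. AISTATS, 2024.
\bibitem{CPBR} V.~Cabannes, L.~Pillaud-Vivien, F.~Bach and A.~Rudi. Overcoming the curse of dimensionality with Laplacian regularization in semi-supervised learning. NeurIPS, 2021.
\bibitem{CdV} A.~Caponnetto and E.~De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 2007.
\bibitem{Catoni} O.~Catoni. \emph{Statistical Learning Theory and Stochastic Optimization}. Springer, 2004.
\bibitem{CKR} W.~Chang, A.~K.~Kuchibhotla and A.~Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.
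\bibitem{CD} Y.~Chaubet and V.~Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694.
\bibitem{Frostig} R.~Frostig, R.~Ge, S.~Kakade and A.~Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.
\bibitem{GLV} N.~Garc\'ia Trillos, C.~Li and R.~Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds. arXiv:2506.00171.
\bibitem{Ji} M.~Ji, T.~Yang, B.~Lin, R.~Jin and J.~Han. A simple algorithm for semi-supervised learning with improved generalization error bound. ICML, 2012.
\bibitem{Kennedy} E.~Kennedy. Towards optimal doubly robust estimation of heterogeneous causal effects. \emph{Electron. J. Stat.}, 2023.
\bibitem{Kostic} V.~Kostic, K.~Lounici, H.~Halconruy, T.~Devergne and M.~Pontil. Learning the infinitesimal generator of stochastic diffusion processes. arXiv:2405.12940.
\bibitem{Minsker} S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. arXiv:1112.5448.
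\bibitem{MVZ} J.~Mourtada, T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919.
\bibitem{PB} L.~Pillaud-Vivien and F.~Bach. Kernelized diffusion maps. COLT, 2023.
\bibitem{Rudi} A.~Rudi, R.~Camoriano and L.~Rosasco. Less is more: Nystr\"om computational regularization. NeurIPS, 2015.
\bibitem{Sutherland} D.~J.~Sutherland, H.~Strathmann, M.~Arbel and A.~Gretton. Efficient and principled score estimation with Nystr\"om kernel exponential families. AISTATS, 2018.
\bibitem{Tsybakov} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Zhou} D.-X.~Zhou. Derivative reproducing properties for kernel methods in learning theory. \emph{J. Comput. Appl. Math.}, 2008.
\end{thebibliography}

\appendix

\section{Central operators}

This appendix relates the kernel operators to $\cN$. Let $D_x:\cH\to\R^{d+1}$ be the map $f\mapsto(f(x),\nabla f(x))$. Then $C=\E[D_X^\star D_X]$, and \eqref{eq:norm} says that $\|D_x\|_{\rm HS}\le1$ on the support. We fix an orthonormal basis $(b_j)$ of $\cH$.

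\subsection{Comparison with the resolvent}

\begin{lemma}\label{lem:order}
We have $SC_\mu^{-1}S^\star\preceq T$. Moreover, let $B\succeq0$, let $P$ be the projection on a closed subspace $V$, and let $B^V$ be the compression of $B$ to $V$. Then $P(B^V_\mu)^{-1}P\preceq B_\mu^{-1}$.
\end{lemma}
\begin{proof}
We have $\scap{v}{B_\mu^{-1}v}=\sup_f\{2\scap vf-\scap f{B_\mu f}\}$. Restricting $f$ to $V$ gives the second claim. For $h\in L^2$, the same formula gives
\[
\scap h{SC_\mu^{-1}S^\star h}_{L^2}\le\sup_{g\in H^1_\rho}\big\{2\scap hg_{L^2}-\|g\|^2_{H^1_\rho}\big\}=\scap h{Th}_{L^2}.\qedhere
\]
\end{proof}

\subsection{Leverage scores}
The smoother is itself estimated, and we need this not to inflate the variance. The key is an inequality of Lieb--Thirring type, which holds for any $\rho_X$ in our setting.

\begin{lemma}\label{lem:lev}
Let $\ell(x)=\scap{k_x}{\Sigma_\mu^{-1}k_x}$. Then $\E[\ell(X)^2]\le9\cN(\mu)/\mu$. Consequently, if $n_0\mu\ge9$,
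\[
\E\,\|\Sigma_\mu^{-1/2}\hat\Sigma_0C_\mu^{-1/2}\|^2_{\rm HS}\le2\cN(\mu).
\]
This bound also holds after compressing $\Sigma$, $\hat\Sigma_0$ and $C$ to a subspace that depends on the data.
\end{lemma}
\begin{proof}
Let $\phi_j=\Sigma_\mu^{-1/2}b_j$, seen as a $C^1$ function. On the support of $\rho_X$,
\[
\sum_j\phi_j^2=\ell,\qquad\sum_j(\phi_j^2+\|\nabla\phi_j\|^2)=\|D_x\Sigma_\mu^{-1/2}\|_{\rm HS}^2\le\frac1\mu.
\]
Since $S\Sigma_\mu^{-1}S^\star=KK_\mu^{-1}$, we also have $\sum_j\scap{\phi_j}{T\phi_j}_{L^2}=\cN(\mu)$.

Restrict the sums to $j\le N$ and put $h=\sum\phi_j^2\in C^1$. By Cauchy--Schwarz, $\|\nabla h\|^2\le4h\sum\|\nabla\phi_j\|^2$. The triangle inequality then gives $\sum\|\nabla(h\phi_j)\|^2\le9h^2\sum\|\nabla\phi_j\|^2$. Hence $\sum\|h\phi_j\|^2_{H^1_\rho}\le9\E[h^2]/\mu$, and
\[
\E[h^2]=\sum\scap{\phi_j}{h\phi_j}_{L^2}\le\sum\|T^{1/2}\phi_j\|_{L^2}\|h\phi_j\|_{H^1_\rho}\le\cN(\mu)^{1/2}\big(9\E[h^2]/\mu\big)^{1/2}.
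\]
Rearranging and letting $N\to\infty$ proves the first claim.

The operator in the second claim is a mean of $n_0$ independent copies of $\Sigma_\mu^{-1/2}(k_X\otimes k_X)C_\mu^{-1/2}$. Each has Hilbert--Schmidt norm at most $\ell(X)$, because $C_\mu^{-1}\preceq\Sigma_\mu^{-1}$. Its expectation has squared norm $\Tr(S\Sigma_\mu^{-1}S^\star SC_\mu^{-1}S^\star)\le\cN(\mu)$, by Lemma~\ref{lem:order}. Its variance is at most $9\cN(\mu)/(n_0\mu)$. Finally, the squared norm equals $\Tr(\hat\Sigma_0\Sigma_\mu^{-1}\hat\Sigma_0C_\mu^{-1})$. This is monotone in each inverse, so by Lemma~\ref{lem:order} compression can only decrease it, for every sample.
\end{proof}

\subsection{Capacity estimates}

\begin{lemma}\label{lem:cap}
In each row of the table in Section~\ref{sec:stat}, $\cN(\mu)=O(\mu^{-\gamma})$ on $(0,1]$.
\end{lemma}
\begin{proof}
\emph{First row.} $\cN(\mu)\le\Tr(K)/\mu\le1/\mu$.

\emph{Second row.} The map $x\mapsto k_x$ is Lipschitz on a cube containing the support. Split this cube into $N$ equal subcubes. Then $k_X$ is within $O(N^{-1/d})$ of the span of the $N$ features at their centres. So $\sum_{j>N}\lambda_j(K)=O(N^{-2/d})$ and $\cN(\mu)\le N+O(N^{-2/d}/\mu)$. Take $N\asymp\mu^{-d/(d+2)}$.

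\emph{Third row.} We have $\sum_j\scap{e_j}{Ke_j}/t_j=\sum_l\|Sb_l\|^2_{H^1_\rho}=\Tr C\le1$. Therefore
\[
\cN(\mu)\le\sum_{j\le N}t_j+\mu^{-1}\sum_{j>N}t_j\scap{e_j}{Ke_j}\le\sum_{j\le N}t_j+t_N^2/\mu.
\]
Take $N\asymp\mu^{-1/(1+\beta)}$.

\emph{Fourth row.} Von Neumann's trace inequality gives $\cN(\mu)\le\sum_jt_j\min(1,\lambda_j(K)/\mu)$. Split the sum at $j\asymp\mu^{-1/b}$.
\end{proof}

\section{Consistency analysis}

This appendix proves Theorem~\ref{thm:main} and Corollary~\ref{cor}. Here $\lesssim$ hides universal constants.

\subsection{Sketch of the proof}
Fix $r$ and $\mu$ as in the theorem. Write $\delta=\delta_r$, $\hat E=\hat E_{r,\mu}$, and
\[
\Theta=\sup\big\{\dist_{L^2}(e,S\hat E)^2:\ e\in E_r,\ \|e\|_{L^2}=1\big\}\le1.
\]
The main task is to prove
\begin{equation}\label{eq:goal}
\E\,\Theta\lesssim\delta^{-2}R_{r,\mu}^2\big(\mu+\cN(\mu)/n\big).
\end{equation}
We build approximations $u_i\in V$ of the $e_i$. A coarse bound in operator norm separates the top $r$ eigenvalues of $\hat A$ from the others. This reduces \eqref{eq:goal} to a bound on the $r$ vectors $(\hat A-t_i)u_i$, which we control in mean square.

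Let $\theta_i$ attain the $i$-th minimum in $R_{r,\mu}^2$, and set
\[
\eps_i^2=2\big(\|S\theta_i-e_i\|^2_{H^1_\rho}+\mu\|\theta_i\|^2\big),\qquad\eps^2=\sum_{i\le r}\eps_i^2=2\mu R_{r,\mu}^2.
\]
Since $1\le\|S\theta_i-e_i\|_{L^2}+\|\theta_i\|$, we have $\eps^2\ge\mu$. If $\eps>\delta/8$, then \eqref{eq:goal} follows from $\Theta\le1$. So we assume $\eps\le\delta/8$.

Put $\eta=\delta/96$. By \eqref{eq:batch}, if $c$ is large enough,
\begin{equation}\label{eq:size}
n_j\mu\eta^2\ge8\log n\quad(0\le j\le J),\qquad\text{and so}\qquad p=\lceil32\mu^{-1}\log n\rceil .
\end{equation}
Let $\psi_i$ be $\partial_{j_i}k_{X_i}$ rescaled to have norm $\|D_{X_i}\|_{\rm HS}$, with $\psi_i=0$ if that norm is zero. Then $\|\psi_i\|\le1$ and $\E[\psi_i\otimes\psi_i]=C$. Let $\bar C$ be the mean of the $p$ operators $\psi_i\otimes\psi_i$.

Write $\hat B\approx_\eta B$ when $|\scap f{(\hat B-B)f}|\le\eta\scap f{B_\mu f}$ for all $f$. Define the events
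\[
\Omega_0=\{\bar C\approx_{1/2}C,\ \hat C_0\approx_\eta C,\ \hat\Sigma_0\approx_\eta\Sigma\},\qquad
\Omega=\Omega_0\cap\bigcap_{j=1}^J\{\hat C_j\approx_\eta C,\ \hat\Sigma_j\approx_\eta\Sigma\}.
\]
They are defined on $\cH$, and the relations pass to the compressions to $V$. From now on, except in Lemma~\ref{lem:conc}, all operators on $\cH$ are compressed to $V$. We put
\[
W=C_\mu^{-1}\Sigma,\qquad F=\Sigma_\mu^{-1}\Sigma,\qquad A=FW,\qquad |u|^2=\scap u{\Sigma_\mu u}=\|Su\|_{L^2}^2+\mu\|u\|^2 .
\]
We also write $|\cdot|$ for the associated operator norm. On $\Omega_0$, the self-adjoint operators
\[
G=C_\mu^{1/2}(\hat C_0+\mu I)^{-1}C_\mu^{1/2},\qquad G'=\Sigma_\mu^{1/2}(\hat\Sigma_0+\mu I)^{-1}\Sigma_\mu^{1/2}
\]
satisfy $\|G-I\|\le2\eta$ and $\|G'-I\|\le2\eta$, where $2\eta\le1/4$.

\subsection{Risk decomposition}
Let $u_i$ be the projection of $\theta_i$ on $V$ in $\cH$.

\begin{lemma}[Bias]\label{lem:bias}
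On $\Omega_0$, for $i\le r$,
\[
\|Su_i-e_i\|^2_{H^1_\rho}+\mu\|u_i\|^2\le\eps_i^2,\qquad\|C_\mu^{1/2}(W-t_i)u_i\|\le\eps_i .
\]
Moreover, $A$ is self-adjoint and positive for $|\cdot|$, with $\lambda_r(A)\ge t_r-\delta/2$. All its later eigenvalues are at most $t_r-\delta$.
\end{lemma}
\begin{proof}
The vector $v=\theta_i-u_i$ is orthogonal to the range of $\bar C$. So $\bar C\approx_{1/2}C$ gives $\|Sv\|^2_{H^1_\rho}\le\mu\|v\|^2$. The first bound follows, since $\|v\|^2+\|u_i\|^2=\|\theta_i\|^2$.

Let $f\in V$ and $h=Su_i-e_i$. By \eqref{eq:weak},
\[
\scap f{(\Sigma-t_iC_\mu)u_i}=\scap{Sf}h_{L^2}-t_i\scap{Sf}h_{H^1_\rho}-t_i\mu\scap f{u_i}.
\]
The symmetric form $\scap\cdot\cdot_{L^2}-t_i\scap\cdot\cdot_{H^1_\rho}$ has norm at most one on $H^1_\rho$. By Cauchy--Schwarz, the right side is at most $\|C_\mu^{1/2}f\|\,\eps_i$. This is the second bound.

The operator $\Sigma_\mu A=\Sigma C_\mu^{-1}\Sigma$ is symmetric and positive. If $Su\perp E_r$, Lemma~\ref{lem:order} gives
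\[
\scap u{\Sigma_\mu Au}\le\scap{Su}{TSu}_{L^2}\le t_{r+1}|u|^2 .
\]
By the min-max principle, the eigenvalues after the $r$-th are at most $t_{r+1}=t_r-\delta$.

Next, $|F|\le1$ and $|(F-I)u_i|\le\sqrt\mu\|u_i\|\le\eps_i$, so $|(A-t_i)u_i|\le2\eps_i$. The map $\iota u=(Su,\sqrt\mu\,u)$ is an isometry from $(V,|\cdot|)$ into $L^2\times\cH$. It satisfies
\[
\|\iota u_i-(e_i,0)\|\le\eps_i,\qquad\|\iota Au_i-(t_ie_i,0)\|\le3\eps_i .
\]
Let $u=\sum\alpha_iu_i$ with $\alpha$ a unit vector of $\R^r$. Then $1-\eps\le|u|\le1+\eps$ and $|Au|\ge t_r-3\eps\ge(t_r-4\eps)|u|$. So the $u_i$ are linearly independent and $\lambda_r(A)\ge t_r-4\eps\ge t_r-\delta/2$.
\end{proof}

\begin{lemma}[Operator term]\label{lem:op}
On $\Omega$, $|\hat A-A|\le\delta/8$.
\end{lemma}
\begin{proof}
Let $Z_j=C_\mu^{1/2}(W_j-W)\Sigma_\mu^{-1/2}$. Since $\Sigma_\mu\preceq C_\mu$, we have $\|Z_0\|\le1$ and $|W_j-W|\le\|Z_j\|$. In particular $|W|\le1$. The operators
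\[
\Delta_j=C_\mu^{-1/2}(\hat C_j-C)C_\mu^{-1/2},\qquad\Delta_j'=C_\mu^{-1/2}(\hat\Sigma_j-\Sigma)\Sigma_\mu^{-1/2}
\]
have norm at most $\eta$, and Step~2 reads
\[
Z_j=(I-G-G\Delta_j)Z_{j-1}+G(\Delta_j'+\Delta_jZ_0).
\]
Thus $\|Z_j\|\le4\eta\|Z_{j-1}\|+4\eta$. By induction, $\|Z_j\|\le8\eta$ for $j\ge1$. Also $\Sigma_\mu^{1/2}(\hat F-F)\Sigma_\mu^{-1/2}=(I-G')\mu\Sigma_\mu^{-1}$, so $|\hat F-F|\le2\eta$ and $|\hat F|\le5/4$. Therefore
\[
|\hat A-A|\le|\hat F|\,|W_J-W|+|\hat F-F|\,|W|\le12\eta=\delta/8.\qedhere
\]
\end{proof}

\begin{lemma}[Basis term]\label{lem:basis}
On $\Omega$, for $i\le r$, $\ \dist_{L^2}(e_i,S\hat E)\le\eps_i+8\delta^{-1}|(\hat A-t_i)u_i|$.
\end{lemma}
\begin{proof}
We work in the complexification of $(V,|\cdot|)$. Let $\tau=t_r-3\delta/4$. By Lemma~\ref{lem:bias}, $|(A-z)^{-1}|\le4/\delta$ on the line $\operatorname{Re}z=\tau$. By Lemma~\ref{lem:op}, for every $s\in[0,1]$, the resolvent of $A+s(\hat A-A)$ exists on this line and has norm at most $8/\delta$. By continuity, $\hat A$ has exactly $r$ eigenvalues on the right of the line. Their invariant subspace is $\hat E$.

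Let $P_\perp$ be the $|\cdot|$-orthogonal projection on $\hat E^\perp$, and let $A'$ be the compression of $\hat A$ to $\hat E^\perp$. Invariance of $\hat E$ gives $P_\perp\hat A=A'P_\perp$. The spectrum of $A'$ lies on the left of the line. On the line, $(A'-z)^{-1}$ is the compression of $(\hat A-z)^{-1}$, so its norm is at most $8/\delta$. It is holomorphic for $\operatorname{Re}z\ge\tau$ and vanishes at infinity. Since $t_i>\tau$, the maximum principle gives $|(A'-t_i)^{-1}|\le8/\delta$. Hence
\[
|P_\perp u_i|=|(A'-t_i)^{-1}P_\perp(\hat A-t_i)u_i|\le8\delta^{-1}|(\hat A-t_i)u_i|.
\]
We conclude with $\|Sv\|_{L^2}\le|v|$ and $\|Su_i-e_i\|_{L^2}\le\eps_i$.
\end{proof}

\subsection{Probabilistic inequalities}

We use Bernstein's inequality for operators \cite[Theorem~3.1 and Section~3.2]{Minsker}. Let $\xi_i$ be independent, centred, self-adjoint Hilbert--Schmidt operators with $\|\xi_i\|\le U$, and let $\mathcal V=\sum\E\xi_i^2$. Then
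\[
\Pbb\Big(\Big\|\sum\xi_i\Big\|>t\Big)\le14\,\frac{\Tr\mathcal V}{\|\mathcal V\|}\exp\Big(-\frac{t^2/2}{\|\mathcal V\|+Ut/3}\Big).
\]
It is stated there for $t^2\ge\|\mathcal V\|+Ut/3$. For smaller $t$, the right side exceeds one.

\begin{lemma}[Operator concentration]\label{lem:conc}
$\Pbb(\Omega^c)\lesssim\mu$.
\end{lemma}
\begin{proof}
Let $\hat B$ be a mean of $N$ independent copies of a positive operator $\Xi$ with $\Tr\Xi\le1$ and $\E\Xi=B$. The operator $\xi=B_\mu^{-1/2}(\Xi-B)B_\mu^{-1/2}$ satisfies $\|\xi\|\le1/\mu$ and $\E\xi^2\preceq\mu^{-1}BB_\mu^{-1}$. Append to $\xi$ one diagonal entry $\pm\mu^{-1/2}$ with an independent uniform sign. Then $\|\mathcal V\|=N/\mu$ and $\Tr\mathcal V\le2N/\mu^2$. So for $\eta'\le1$, the relation $\hat B\approx_{\eta'}B$ fails with probability at most $28\mu^{-1}\exp(-3N\mu\eta'^2/8)$.

By \eqref{eq:size} and $\mu\ge1/n$, each of the $2J+3$ relations in $\Omega$ fails with probability at most $28/n^2$. The total is $\lesssim1/n\le\mu$.
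\end{proof}

Let $\E_0$ denote expectation given the batch $I_0$ and the indices $j_i$. These determine $V$, $G$, $G'$, the $u_i$ and $\Omega_0$.

\begin{lemma}[Vector concentration]\label{lem:vec}
Fix $i\le r$ and let $z_j=C_\mu^{1/2}(W_j-W)u_i$. On $\Omega_0$, $\ \|\E_0[z_J\otimes z_J]\|\lesssim\eps_i^2/(n\mu)$.
\end{lemma}
\begin{proof}
Write $u=u_i$, $s_j=\|\E_0[z_j\otimes z_j]\|$ and $a=\|u\|+\|Wu\|$. By Lemma~\ref{lem:bias}, $a\le3\eps_i/\sqrt\mu$. Step~2 reads
\[
z_j=(I-G)z_{j-1}+G\zeta_j,\qquad\zeta_j=C_\mu^{-1/2}\big[(\hat\Sigma_j-\Sigma)u-(\hat C_j-C)W_{j-1}u\big].
\]
Since $I_j$ is fresh, $\zeta_j$ is centred given the earlier batches.

Let $w\in V$ be a unit vector and $f=C_\mu^{-1/2}w$. Then $\scap w{\zeta_j}$ is the centred empirical mean on $I_j$ of
\[
x\mapsto\scap{D_xf}{y(x)},\qquad y(x)=(u(x),0)-D_xWu-D_xC_\mu^{-1/2}z_{j-1}.
\]
For each $x$ in the support,
\[
\E_0\|y(x)\|^2\le2a^2+2s_{j-1}\|D_xC_\mu^{-1/2}\|^2_{\rm HS}\le2a^2+2s_{j-1}/\mu .
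\]
Moreover $\int\|D_xf\|^2\rho_X(\mathrm dx)=\scap f{Cf}\le1$. By Cauchy--Schwarz and Fubini,
\[
\E_0\scap w{\zeta_j}^2\le(2a^2+2s_{j-1}/\mu)/n_j .
\]
We have $\|I-G\|^2\le1/16$, $\|G\|^2\le2$ and $n_j\mu\ge64$. It follows that $s_j\le s_{j-1}/8+4a^2/n_j$. Finally, $s_0=\scap u{\Sigma C_\mu^{-1}\Sigma u}\le a^2$, so \eqref{eq:batch} gives
\[
s_J\le8^{-J}a^2+\frac{128a^2}n\sum_{j=1}^J4^{j-J}\lesssim\frac{a^2}n.\qedhere
\]
\end{proof}

\subsection{Averaged excess risk and end of the proof}

\paragraph{Unlabelled data.}
We split
\[
(\hat A-t_i)u_i=\hat F(W_J-W)u_i+\hat F(W-t_i)u_i+t_i(\hat F-I)u_i .
\]
On $\Omega_0$, the second term has $|\cdot|$-norm at most $2\eps_i$, by Lemma~\ref{lem:bias}. So does the third, because $|(\hat F-I)u_i|=\|G'\mu\Sigma_\mu^{-1/2}u_i\|\le2\sqrt\mu\|u_i\|$. The first has norm $\|G'\Sigma_\mu^{-1/2}\hat\Sigma_0C_\mu^{-1/2}z_J\|$. We apply Lemma~\ref{lem:vec} under $\E_0$, and then Lemma~\ref{lem:lev}. This gives
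\[
\E\big[\mathbf 1_{\Omega_0}|(\hat A-t_i)u_i|^2\big]\lesssim\eps_i^2+\frac{\eps_i^2}{n\mu}\,\E\|\Sigma_\mu^{-1/2}\hat\Sigma_0C_\mu^{-1/2}\|^2_{\rm HS}\lesssim\eps_i^2\Big(1+\frac{\cN(\mu)}{n\mu}\Big).
\]
On $\Omega$, we use $\Theta\le\sum_{i\le r}\dist_{L^2}(e_i,S\hat E)^2$ and Lemma~\ref{lem:basis}. Outside $\Omega$, we use $\Theta\le1$ and $\Pbb(\Omega^c)\lesssim\mu\le\eps^2$. As $\eps^2=2\mu R^2_{r,\mu}$, this proves \eqref{eq:goal}.

\paragraph{Labelled data.}
Condition on Steps 1 to 3, which are independent of the reserved pairs. Theorem~1 of \cite{MVZ} states the following for $|Y|\le M$ and any design. Clipped least squares on $q$ samples in dimension $r$ has expected squared loss within $8M^2r/(q+1)$ of that of the best linear predictor. Since $\|\Pi_rg_\rho\|_{L^2}\le M$, this gives
\[
\E\|\hat g_{r,\mu}-g_\rho\|^2_{L^2}\le2\|g_\rho-\Pi_rg_\rho\|^2_{L^2}+2M^2\E\,\Theta+\frac{8M^2r}{q+1}.
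\]

For Step~5 we recall the classical argument. Add one independent pair to the $q$ pairs used there, and let $\mathcal Z_s$ be the normalizing constant of $w_s$ for $0\le s\le q+1$. The function $v\mapsto e^{-v^2/(8M^2)}$ is concave on $[-2M,2M]$. So the squared loss of the $w_s$-mixture on the next pair is at most $8M^2\log(\mathcal Z_s/\mathcal Z_{s+1})$. Sum over $s\le q$, use $\mathcal Z_0=1$, and bound $\mathcal Z_{q+1}$ from below by its term $(r,\mu)$. Taking expectations and using Jensen's inequality, we get
\[
\E\|\hat g-g_\rho\|^2_{L^2}\le\E\|\hat g_{r,\mu}-g_\rho\|^2_{L^2}+\frac{8M^2\log(2^r/\varpi(\mu))}{q+1}.
\]
Since $q+1\ge n_\ell/4$, the last two bounds and \eqref{eq:goal} prove Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\mu_*=n^{-1/(1+\gamma)}$, so that $\cN(\mu)/n\le Q\mu_*$ for $\mu\ge\mu_*$. The value $\mu_*$ is admissible in Theorem~\ref{thm:main} once $n$ exceeds a threshold depending on $\delta_r$ and $\gamma$. Below this threshold, the trivial bound $4M^2$ is absorbed in $c'$. This proves the first claim.

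For the second, apply the theorem at the smallest grid point $\mu_s\ge\mu_*$, which exists because $\mu_*\le1/2$. We have $\mu_s\le\max(n_\ell^{-1},2\mu_*)$ and $\log(1/\varpi(\mu_s))\le s+1\le n_\ell\mu_s$.
\end{proof}

\section{Lower bounds}

This appendix proves Theorem~\ref{thm:low}, by the methods of Assouad and Fano \cite[Chapter~2]{Tsybakov}. We bound the term in $n_\ell$ and the term in $n$ separately, and average the two bounds. The bounds in $n$ hold even if all $n$ labels are revealed. Labels take the values $\pm1$, and $d_H$ is the Hamming distance.

We use Assouad's lemma in the following form. Let $\omega$ be uniform on a hypercube, and suppose that neighbouring vertices give data laws at total variation distance at most $1/2$. Then any estimate of a coordinate of $\omega$ is wrong with probability at least $1/4$.

\subsection{The term in $n_\ell$}
Fix a marginal with $\max_{i\le r}\|e_i\|_\infty\le B$, and let $n_\ell\ge r^2B^2$. For $\omega\in\{\pm1\}^r$, let
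\[
g_\omega=\frac1{4\sqrt{n_\ell}}\sum_{i\le r}\omega_ie_i,\qquad\text{so that}\quad|g_\omega|\le\frac14 .
\]
For neighbours, the Kullback--Leibler divergence between the data laws is at most
\[
n_\ell\,\E\big[(g_\omega-g_{\omega'})^2/(1-g_{\omega'}^2)\big]\le1/3 .
\]
By Pinsker's inequality, Assouad's lemma applies. Each wrong sign of $\scap{\hat g}{e_i}$ costs at least $1/(16n_\ell)$. So the worst-case risk is at least $r/(64n_\ell)$. In (ii), we use the uniform marginal, with $B=2^{d/2}$. In (i), we use only the constant $e_1$, on any marginal of the family below.

\subsection{The term in $n$, uniformly in the dimension}
The construction is a compactly supported analogue of the spiked model of principal component analysis. All constants in this subsection are universal.

\paragraph{The family.}
Let $N=\lceil\kappa\sqrt n\rceil$ with $\kappa$ a large constant. Let $d=N+1$, with canonical basis $\mathbf b_0,\dots,\mathbf b_N$. Let $Z_0/2,Z_1,\dots,Z_N$ be independent, with density proportional to $\cos^4$ on $[-\pi/2,\pi/2]$.

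For this one-dimensional density, the substitution $s=\sin z$ turns the diffusion operator into $-(1-s^2)\partial_s^2+5s\partial_s$. Its eigenbasis consists of Gegenbauer polynomials in $s$, with eigenvalues $j(j+4)$. By tensorization, the operator $\cL$ of $Z$ has an eigenbasis of trigonometric polynomials, and its spectrum begins with $0,5/4,3$. So $\delta_2=4/9-1/4=7/36$, and $e_2$ is a fixed multiple of $\sin(z_0/2)$.

For $\omega\in\{\pm1\}^N$, define
\[
\Gamma_\omega=\frac1N\sum_{j=1}^N\omega_j(\mathbf b_j\mathbf b_0^\top-\mathbf b_0\mathbf b_j^\top),\qquad O_\omega=e^{\Gamma_\omega},\qquad v_\omega=O_\omega\mathbf b_0=\Big(\cos\vartheta,\ \frac{\sin\vartheta}{\sqrt N}\,\omega\Big),
\]
where $\vartheta=N^{-1/2}$. Under $\rho_\omega$, let $X=O_\omega Z$, with density $p_\omega$. Let $Y$ have conditional mean $g_\omega(x)=\frac12\sin(v_\omega^\top x/2)$, which lies in $E_2$.

\paragraph{The kernel.}
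Let $k(x,y)=c_k\exp(x^\top\Lambda y)$, with $\Lambda=\operatorname{diag}(1,1/N,\dots,1/N)$. On all the supports, $|x_0|\le3\pi/2$ and $\|x\|^2\le\pi^2(1+N/4)$. The left side of \eqref{eq:norm} equals $(1+\Tr\Lambda+\|\Lambda x\|^2)k(x,x)$. So \eqref{eq:norm} holds for a universal $c_k$.

The functions $(v^\top x)^j$ are orthogonal in $\cH$, with squared norms $j!(v^\top\Lambda^{-1}v)^j/c_k$. Hence $\sin(v^\top x)$ and $\cos(v^\top x)$ have squared norm at most $\exp(v^\top\Lambda^{-1}v)/c_k$. All eigenfunctions are therefore in $\cH$. Since $v_\omega^\top\Lambda^{-1}v_\omega\le2$, we get $R\le R_0$.

\paragraph{Closeness of the laws.}
Let $P(z,y)$ be the density of $(Z,Y)$, which does not depend on $\omega$. Then $\rho_\omega$ has density $P_\omega(x,y)=P(O_\omega^\top x,y)$, and $\sqrt P$ is $C^1$ in $z$ with compact support.

Let $O_s=\exp((1-s)\Gamma_\omega+s\Gamma_{\omega'})$. The matrix $B=\dot O_s^\top O_s$ is antisymmetric, and Duhamel's formula gives
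\[
\|B\|_{\rm HS}^2\le\|\Gamma_\omega-\Gamma_{\omega'}\|_{\rm HS}^2=8d_H(\omega,\omega')/N^2 .
\]
Put $\sigma_i=\partial_i\log P(Z,Y)$. The derivative in $s$ of $\sqrt P(O_s^\top x,y)$ has squared $L^2$ norm
\[
\frac14\,\E\Big(\sum_{i<j}B_{ij}(\sigma_iZ_j-\sigma_jZ_i)\Big)^2 .
\]
The pairs $(\sigma_i,Z_i)$ are independent and centred, with bounded variances. The summands are thus orthogonal, and the expression is $\lesssim\|B\|^2_{\rm HS}$. Integrating in $s$ bounds the Hellinger distance:
\begin{equation}\label{eq:hell}
\big\|\sqrt{P_\omega}-\sqrt{P_{\omega'}}\big\|^2\lesssim d_H(\omega,\omega')/N^2 .
\end{equation}
For neighbours, the $n$-fold products are then at total variation distance $\lesssim\sqrt n/N$. This is at most $1/2$ when $\kappa$ is large.

\paragraph{Separation of the targets.}
Let $\Delta=\|v_\omega-v_{\omega'}\|$, so that $2d_H(\omega,\omega')/N^2\le\Delta^2\le4/N$. Under $\rho_\omega$, we have $v_\omega^\top X=Z_0$ and $v_{\omega'}^\top X=Z_0+U$, where $U$ is a linear form in $Z$ of norm $\Delta$. Thus $\E U^2\asymp\Delta^2$ and $\E U^4\lesssim\Delta^4$. By the Paley--Zygmund inequality, $\Pbb(|U|\ge a_1\Delta)\ge a_1$ for some $a_1>0$.

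Choose $a_2>0$ small and then $\kappa$ large. With probability at least $1-a_1/2$, we then have $|Z_0|\le\pi-2a_2$ and $|U|\le a_2$. By the mean value theorem, $|g_\omega-g_{\omega'}|\gtrsim\Delta$ on a set of $p_\omega$-measure at least $a_1/2$. By \eqref{eq:hell}, the total variation distance between $p_\omega$ and $p_{\omega'}$ is $\lesssim N^{-1/2}$, hence at most $a_1/4$ for large $\kappa$. Therefore
\[
\int(g_\omega-g_{\omega'})^2\min(p_\omega,p_{\omega'})\gtrsim d_H(\omega,\omega')/N^2 .
\]
Given $\hat g$, let $\hat\omega$ minimize $\|\hat g-g_\omega\|_{L^2(p_\omega)}$ over $\omega$. The triangle inequality gives, for every $\omega$,
\[
d_H(\hat\omega,\omega)/N^2\lesssim\|\hat g-g_\omega\|^2_{L^2(p_\omega)} .
\]
By Assouad's lemma, the worst-case risk is $\gtrsim1/N\gtrsim n^{-1/2}$. This proves (i).

\subsection{The term in $n$, for Sobolev kernels}
We perturb the density by small bumps, as \cite{GLV,CD} do for the unsupervised problem. In this subsection, constants may depend on $d$, $m$, $r$ and $k$. Integrals and $L^2$ norms refer to the uniform law on $\mathcal B$.

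\paragraph{The class.}
Fix a small $\alpha_0>0$. Consider all $\rho$ with $|Y|\le1$ and $g_\rho\in E_r$ whose marginal has a density $w$ with respect to the uniform law such that
\[
w-1\in C_c^\infty(\operatorname{int}\mathcal B),\qquad\|w-1\|_{H^{m-1}}\le\alpha_0 .
\]
Since $m-1>d/2$, we have $\|w-1\|_\infty\lesssim\alpha_0$. By the min-max principle, the eigenvalues of $\cL$ are within a factor $1+O(\|w-1\|_\infty)$ of the Neumann eigenvalues $0,1,4,\dots$ of $\mathcal B$. So $\delta_r\gtrsim1$ and $t_j\lesssim j^{-2/d}$. Extending functions to a larger torus and truncating their Fourier series gives $\lambda_j(K)\lesssim j^{-2m/d}$. Lemma~\ref{lem:cap} then yields $\gamma=(d-2)/(2m)$, with $Q\lesssim1$.

Let $\cL e=\nu e$, and extend $e$ and $w$ to a torus by even reflections. There, $-\Div(w\nabla e)=\nu we$ with $w$ smooth and positive, so $e$ is smooth. Write the equation as $-\Delta e=\Div((w-1)\nabla e)+\nu we$. Since $H^{m-1}$ is an algebra,
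\[
\|e\|_{H^m}\lesssim\alpha_0\|e\|_{H^m}+(1+\nu)\|e\|_{H^{m-1}} .
\]
For small $\alpha_0$, absorption and interpolation give $\|e\|_{H^m}\lesssim(1+\nu)^m\|e\|_{L^2}$. Multiplying by a fixed cutoff equal to one on $\mathcal B$ gives an element of $\cH$. So all eigenfunctions are in $\cH$, and $R\lesssim1$. The decay assumption of \cite{CPBR} holds too, with $a=1-1/m$, because $H^1(\mathcal B)=[L^2,H^m(\mathcal B)]_{1/m}$.

\paragraph{The family.}
Let $N=\lceil\kappa n^{1/(2m+d-2)}\rceil$, $h=1/N$ and $\eps=\alpha h^{m-1}$. Split $[1,2]\times[0,1]^{d-1}$ into $N^d$ cubes $x_j+[0,h]^d$. Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$. For $\omega\in\{0,1\}^{N^d}$, set
\[
f_\omega(x)=\eps h\sum_j\omega_j\,\phi\Big(\frac{x-x_j}h\Big),\qquad w_\omega=1+\partial_1f_\omega .
\]
We have $\|f_\omega\|_{H^s}\lesssim\eps h^{1-s}$ for integers $0\le s\le\lceil m\rceil$, and by interpolation for $s=m$. We can therefore fix $\alpha\in(0,1]$ so that every $w_\omega$ is a density of the class.

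Let $(\nu_\omega,e_\omega)$ be the second eigenpair for $w_\omega$, and let $\bar e=\sqrt2\cos x_1$. Normalize so that $\int e_\omega^2=1$ and $\int e_\omega\bar e\ge0$. Since $\|w_\omega-1\|_\infty\lesssim\eps$, we have $|\nu_\omega-1|\lesssim\eps$. The weak equation then gives
\[
\Big|\int(\nabla e_\omega\cdot\nabla f-e_\omega f)\Big|\lesssim\eps\|f\|_{H^1}\qquad\text{for all }f\in H^1(\mathcal B).
\]
The Neumann eigenvalue $1$ is simple and isolated, so $\|e_\omega-\bar e\|_{H^1}\lesssim\eps$.

The $e_\omega$ are uniformly bounded, by the $H^m$ estimate. Take $g_\omega=\alpha'e_\omega$, with a fixed $\alpha'>0$ such that $|g_\omega|\le1/2$. The joint densities $w_\omega(1+yg_\omega)/2$ are bounded below and are within $O(\eps)$ of one another in $L^2$. So the Kullback--Leibler divergences between the $n$-fold products are $\lesssim n\eps^2\le\kappa^{-(2m+d-2)}N^d$.

\paragraph{Separation of the targets.}
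Let $d_H(\omega,\omega')\ge N^d/8$ and $f=f_\omega-f_{\omega'}$. Test both eigenvalue equations against $f$ and subtract. As $w_\omega-w_{\omega'}=\partial_1f$, we get
\[
\int\partial_1f\,\nabla e_\omega\cdot\nabla f=\int(e_\omega-e_{\omega'})\Div(w_{\omega'}\nabla f)+\int(\nu_\omega w_\omega e_\omega-\nu_{\omega'}w_{\omega'}e_{\omega'})f .
\]
The left side equals $-\sqrt2\int\sin(x_1)(\partial_1f)^2+O(\eps^3)$. This integral is $\gtrsim\eps^2$, because $\sin x_1\ge\sin1$ on $[1,2]$. On the right, $\|\Div(w_{\omega'}\nabla f)\|_\infty\lesssim\eps/h$, and the last integral is $O(\eps^2h)$. For large $\kappa$, both $\eps$ and $h$ are small, and we obtain
\[
\|e_\omega-e_{\omega'}\|_{L^2}\gtrsim\eps h\gtrsim h^m .
\]

The Varshamov--Gilbert bound provides at least $2^{N^d/8}$ vertices at mutual Hamming distance at least $N^d/8$. For large $\kappa$, Fano's inequality shows that any test between them errs with average probability at least $1/2$. The norms of the spaces $L^2(w_\omega)$ are uniformly equivalent. Hence the worst-case risk is $\gtrsim h^{2m}\gtrsim n^{-2m/(2m+d-2)}$. This proves (ii).\qed

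\end{document}
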